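# Minimizing the Probability of Ruin under a General Consumption Ratchet

Claude

*Autonomous unpublished manuscript*

**Abstract:** An agent with an exponential lifetime invests in a Black–Scholes market and consumes at a rate $c(m)$ that is a positive, non-decreasing, left-continuous function of maximum wealth $m$. When interest on her wealth does not cover her consumption, we find her minimum probability of ruin and an optimal investment strategy, by means of a scalar obstacle equation. The solution gives a necessary and sufficient condition under which it is optimal to keep maximum wealth fixed. For continuously differentiable $c$, the local condition of Bayraktar and Young (2008) is necessary. It is sufficient if $c$ is convex, but not in general. For $c(m)=\rho m^\eta$ with $0<\eta<1$, it is sufficient at every level exactly when an explicit parameter is at least $3/4$.

**Journal of Economic Literature Classification:** G11 (primary); C61, D81 (secondary).

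## 1. Introduction

A household or an endowment that raises its spending whenever its wealth sets a record pays for each record with a permanent expense. An agent who wants to avoid ruin must therefore decide how far to let her wealth grow. We determine this level, together with the corresponding investment strategy, for a general spending rule.

Dybvig (1995) studies non-decreasing consumption for a utility maximizer, and Young (2004) minimizes the probability of lifetime ruin under constant consumption. Bayraktar and Young (2008), the starting point of this paper, minimize that probability when consumption is an increasing $C^1$ function $c$ of maximum wealth $m$. Let $r$ be the riskless rate and $\lambda$ the hazard rate. For $m<c(m)/r$, they compute the minimum probability of ruin $\Psi$ among strategies that *freeze* the maximum, meaning that wealth never exceeds $m$. Their Theorem 4.2 states that freezing is optimal among all strategies if
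$$c(m)-m\,c'(m)\le -\lambda/\Psi_w(0,m). \tag{1.1}$$
When (1.1) fails, their Theorem 4.8 proposes letting the maximum grow to the first level at which either (1.1) holds or $m\ge c(m)/r$. They treat the resulting boundary-value problem informally.

The closest later work concerns drawdown, in which the ruin level is a fraction of maximum wealth. Chen et al. (2015) show that freezing minimizes the probability of lifetime drawdown when consumption is proportional to wealth. Angoshtari et al. (2016a) solve a problem without mortality, in which the maximum is allowed to grow. Angoshtari et al. (2016b) combine mortality with constant consumption and find a critical maximum below which freezing is optimal. Their construction assumes that a singular differential equation has certain solutions; see their Proposition 5.4 and Theorem 5.6. They also observe that its integral curves spiral around a singular point, a mechanism that reappears in Section 4.2 below.

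Our main result, Theorem 3.3, solves the ratcheting problem for every positive, non-decreasing, left-continuous $c$ and every initial maximum $m<c(m)/r$. It requires no condition such as (1.1) and no solvability assumption, and it allows the ruin level to rise continuously with the maximum. It gives the minimum probability of ruin, an optimal strategy, and the least bound on wealth that is compatible with optimality.

This result also corrects Theorems 4.2 and 4.8 of Bayraktar and Young (2008). For $C^1$ rules and ruin level zero, (1.1) is necessary for freezing to be optimal, and it is sufficient when $c$ is convex. In general it is not sufficient, however large $c'(m)$ is. Among concave power rules, we find exactly when it is sufficient. As a by-product, we obtain the critical maximum of Angoshtari et al. (2016b) without their assumption.

In Section 2, we state the problem and prove a verification theorem that needs no smoothness in $m$. In Section 3, we solve the problem. In Section 4, we determine where freezing is optimal for several classes of differentiable rules. Statement numbers in cited papers refer to the arXiv versions.

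## 2. Probability of Ruin

Section 2.1 describes the model. Section 2.2 records a family of solutions of the Hamilton–Jacobi–Bellman (HJB) equation, and Section 2.3 contains the verification theorem.

### 2.1. Financial Market and Probability of Ruin

The riskless rate is $r>0$. The risky asset follows a geometric Brownian motion with drift $\mu>r$ and volatility $\sigma>0$. It is driven by a Brownian motion $B$ relative to a filtration that satisfies the usual conditions. Throughout the paper, we assume:

- The consumption rate $c:(0,\infty)\to(0,\infty)$ is non-decreasing and left-continuous.
- The ruin level $a$ is non-decreasing and continuous, with $0\le a(m)<m$.

Left-continuity means that a jump in consumption takes effect once its threshold is exceeded. The model of Bayraktar and Young (2008) has $a\equiv0$ and $c\in C^1$.

If $\pi_t$ is the amount held in the risky asset, then wealth and maximum wealth satisfy
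$$dW_t=[rW_t+(\mu-r)\pi_t-c(M_t)]\,dt+\sigma\pi_t\,dB_t,\qquad M_t=m\vee\sup_{u\le t}W_u, \tag{2.1}$$
with $W_0=w\in(a(m),m]$. All processes are stopped at the time of ruin $\tau=\inf\{t:W_t\le a(M_t)\}$.

An *admissible strategy* is a progressively measurable $\pi$, together with a continuous adapted solution $W$ of (2.1), such that $\int_0^{t\wedge\tau}\pi_u^2\,du<\infty$ almost surely for every $t$. The time of death $\tau_d$ is exponential with parameter $\lambda>0$ and is independent of the filtration. The minimum probability of ruin is
$$\psi(w,m)=\inf_\pi \mathbf P[\tau<\tau_d]=\inf_\pi\mathbf E\big[e^{-\lambda\tau}\big].$$

We consider agents with $w<c(m)/r$. Define
$$L(m)=\frac{c(m)}r-a(m),\qquad S(w,m)=\frac{c(m)/r-w}{L(m)},\qquad s(m)=S(m,m).$$
Thus $S$ is the relative shortfall from the safe level $c(m)/r$, and ruin occurs when $S=1$. Put
$$\theta=\frac{\mu-r}{\sigma},\qquad \delta=\frac{\theta^2}{2},\qquad \nu=r-\lambda+\delta.$$
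Let $-p<0$ and $q>1$ be the roots of $\delta x^2+(r-\lambda-\delta)x-r=0$, and let $\gamma=1+1/p$. Then $\delta pq=r$ and $\delta(p+1)(q-1)=\lambda$.

**Remark 2.1.** If $w<c(m)/r\le m$, the maximum cannot move before wealth reaches the safe level, where holding only the riskless asset prevents ruin. This is the problem of Young (2004), and $\psi=S^\gamma$; see also Theorem 3.1 of Bayraktar and Young (2008). It remains to treat $m<c(m)/r$.

Accordingly, fix an initial maximum $m_0<c(m_0)/r$, and set
$$\bar m=\inf\{m>m_0:c(m)\le rm\}\in(m_0,\infty],\qquad J=[m_0,\bar m).$$
On $J$, the function $s(m)=1-(m-a(m))/L(m)$ is left-continuous and jumps only upward, so it is lower semicontinuous. On compact subintervals of $J$, the values of $s$ and $L$ lie in compact subsets of $(0,1)$ and $(0,\infty)$, respectively. If $\bar m<\infty$, monotonicity gives $c(\bar m)\le r\bar m$, and therefore
$$0<c(m)/r-m\le\bar m-m\quad\text{on }J,\qquad s(\bar m-)=0. \tag{2.2}$$

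### 2.2. A Family of Solutions of the HJB Equation

The Legendre transform linearizes the HJB equation, as in Bayraktar and Young (2008), whose exponents are $B_1=1+p$ and $B_2=1-q$. We parametrize the resulting solutions as follows. For $z\in\mathbf R$ and $0\le k<1$, let
$$\Sigma(z,k)=\frac{(p+q-pk)e^{-pz}+pk\,e^{qz}}{p+q},\qquad D(z,k)=\frac{\gamma(q-1)}{q-1+k}\,e^{-z},$$
$$\Phi(z,k)=e^{-z}\,\frac{(q-1)(p+q-pk)e^{-pz}+q(p+1)k\,e^{qz}}{(p+q)(q-1+k)}.$$
Then $\Sigma(0,k)=\Phi(0,k)=1$, and differentiation gives
$$\Phi_z=D\Sigma_z,\qquad \Phi_k=\frac{q}{q-1+k}\,D\Sigma_k,\qquad \lambda\Phi=D\,(r\Sigma+\delta\Sigma_z), \tag{2.3}$$
$$\delta\Sigma_{zz}+(\nu-2\delta)\Sigma_z=r\Sigma,\qquad \delta\Phi_{zz}+\nu\Phi_z=\lambda\Phi,\qquad p\Sigma+\Sigma_z=pk\,e^{qz}. \tag{2.4}$$

We have $\Sigma_z<0$ exactly when $z<\zeta(k)$, and $\inf_z\Sigma(z,k)=\ell(k)$, in which
$$\zeta(k)=\frac1{p+q}\ln\frac{p+q-pk}{qk}\in(0,\infty],\qquad \ell(k)=k^{\frac p{p+q}}\Big(\frac{p+q-pk}{q}\Big)^{\frac q{p+q}}.$$
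The function $\ell$ is an increasing bijection of $[0,1)$. It is concave because $\Sigma$ is affine in $k$. Denote its convex inverse by $\kappa$.

On $\mathcal O=\{(s,k):0\le k<1,\ s>0,\ s\ge\ell(k)\}$, let $\hat z(s,k)$ be the unique $z\le\zeta(k)$ with $\Sigma(z,k)=s$. Define
$$F(s,k)=\Phi(\hat z(s,k),k),\qquad\text{and}\qquad G(s)=F(s,\kappa(s))\quad\text{for }0<s<1.$$
In formulas for $F$, the functions $D$, $\Sigma_z$, and $\Sigma_k$ are evaluated at $(\hat z(s,k),k)$.

**Lemma 2.1.**

*(i) The functions $\hat z$, $F$, and $F_s=D>0$ are continuous on $\mathcal O$, with $F(1,k)=1$ and $F(s,0)=s^\gamma$. Where $s>\ell(k)$, they are smooth, $F_{ss}=-D/\Sigma_z>0$, and*
$$\lambda F=rsF_s-\delta F_s^2/F_{ss}. \tag{2.5}$$

*(ii) Fix $0<s<1$. As functions of $k\in[0,\kappa(s)]$, both $\hat z$ and $F$ are strictly increasing, while $F_s$ is strictly decreasing and at most $\gamma$. For $k<\kappa(s)$,*
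$$F_k=\frac{1-k}{q-1+k}\,D\Sigma_k>0. \tag{2.6}$$

*(iii) We have $s^\gamma<G(s)<1$, $G(0+)=0$, and*
$$G'(s)=\frac{q}{q-1+\kappa(s)}\,F_s(s,\kappa(s)). \tag{2.7}$$

*Proof.* For $z\le\zeta(k)$,
$$\frac{q}{p+q}\,e^{-pz}\le\Sigma(z,k)\le\frac{p+q}{q}\,e^{-pz}. \tag{2.8}$$
Hence $\hat z$ is locally bounded. It is characterized by the closed conditions $\Sigma=s$ and $\Sigma_z\le0$, so it is continuous. The rest of (i) follows from the implicit function theorem and (2.3).

If $s<1$, then $\hat z>0$, so $\Sigma_k>0$. Thus $\hat z_k=-\Sigma_k/\Sigma_z>0$ for $k<\kappa(s)$. Together with $F_k=\Phi_k-D\Sigma_k$ and the formula for $D$, this proves (ii).

At $z=\zeta(k)$, both $\Sigma_z$ and $\Phi_z$ vanish. Differentiating $G(\Sigma(\zeta(k),k))=\Phi(\zeta(k),k)$ therefore gives (2.7). The last identity in (2.3) gives $G(s)\le r\gamma s/\lambda$. The inequalities $s^\gamma<G(s)<1$ follow from (i) and (ii). ∎

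For $s^\gamma\le v\le G(s)$, let $K(s,v)\in[0,\kappa(s)]$ solve $F(s,K)=v$, and set
$$Y(s,v)=F_s(s,K(s,v)).$$
For other real $v$, define $Y$ by replacing $v$ with the nearest point of $[s^\gamma,G(s)]$. By Lemma 2.1, $K$ is continuous, and it is $C^1$ where $v<G(s)$. Consequently, $Y$ is continuous on $(0,1)\times\mathbf R$, takes values in $(0,\gamma]$, is non-increasing in $v$, and is locally Lipschitz on $\{v<G(s)\}$.

Finally, for $m\in J$, define
$$g(m)=G(s(m)),\qquad y(m,v)=\frac{Y(s(m),v)}{L(m)}.$$
Like $s$, the function $g$ is left-continuous and lower semicontinuous.

**Remark 2.2.** When $a\equiv0$, the function $F(S(w,m),\kappa(s(m)))$ solves problem (4.16) of Bayraktar and Young (2008), so it is their $\Psi(w,m)$. Thus $g(m)$ represents the probability of ruin of an agent who is at her maximum and freezes it.

### 2.3. Verification Theorem

Our candidates for $\psi$ can be discontinuous in $m$. We handle this with a version of the balayage formula. Its proof adapts the monotone class argument for the processes of Azéma and Yor (1979); see Carraro et al. (2012).

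**Lemma 2.2.** *Let $X$ be a continuous semimartingale with values in $[0,\bar x]$. Let $M$ be continuous, adapted, and non-decreasing, with values in a compact interval, and suppose that $\int X\,dM=0$. Let $f(x,m)$ be Borel and $C^2$ in $x\in[0,\bar x]$, with $f(0,m)=0$ and with $f_x$ and $f_{xx}$ bounded. Then*
$$df(X_t,M_t)=f_x(X_t,M_t)\,dX_t+\tfrac12f_{xx}(X_t,M_t)\,d\langle X\rangle_t.$$

*Proof.* By dominated convergence for stochastic integrals, the formula is preserved under bounded pointwise convergence of $(f,f_x,f_{xx})$.

For $f=A(m)x^j$ with $j\ge1$ and $A\in C^1$, it is Itô's formula, because $X^j\,dM=0$. The monotone class theorem extends it to bounded Borel $A$.

For general $f$, replace $f_{xx}(\cdot,m)$ by its Bernstein polynomials on $[0,\bar x]$. Integrate twice, with initial value $0$ and initial slope $f_x(0,m)$. The resulting functions are finite sums of those already treated, and they converge to $f$ in the required sense. ∎

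Let $J'$ be either $J$ or $[m_0,b]$ with $b\in J$. Call a Borel function $\varphi:J'\to\mathbf R$ a *subsolution* if
$$\varphi\le g\qquad\text{and}\qquad m\mapsto\varphi(m)+\int_{m_0}^m y(u,\varphi(u))\,du\ \text{ is non-decreasing.}$$

**Theorem 2.3.** *Let $b\in J$, and let $\varphi\ge s^\gamma$ be a subsolution on $[m_0,b]$. Put*
$$k(m)=K(s(m),\varphi(m)),\qquad h(w,m)=F(S(w,m),k(m)).$$
*For every admissible strategy starting from $(w,m_0)$ and every bounded stopping time $T\le\tau$ with $M_T\le b$,*
$$h(w,m_0)\le\mathbf E\big[e^{-\lambda T}h(W_T,M_T)\big].$$

*Proof.* We have $0\le h\le1$ up to ruin. By localization, we may therefore assume that $\int_0^T\pi_t^2\,dt$ is bounded.

For $0<\varepsilon\le1$, let $h^\varepsilon(w,m)=F((1+\varepsilon)S(w,m),k(m))$. When $m\in[m_0,b]$ and $0\le m-w\le b$, the argument of $F$ stays in a compact subset of $\{(s,k)\in\mathcal O:s>\ell(k)\}$. Hence $h^\varepsilon_{ww}$ is bounded for each $\varepsilon$. By Lemma 2.1(i), $h^\varepsilon$ and $h^\varepsilon_w$ are bounded uniformly in $\varepsilon$. Minimizing over $\pi$ and using (2.5) shows that
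$$\mathcal L^\pi h^\varepsilon:=[rw+(\mu-r)\pi-c(m)]h^\varepsilon_w+\tfrac12\sigma^2\pi^2h^\varepsilon_{ww}-\lambda h^\varepsilon\ge0\qquad(\pi\in\mathbf R).$$

Apply Lemma 2.2 with $X=M-W$ and $f(x,m)=h^\varepsilon(m-x,m)-h^\varepsilon(m,m)$. Since $dM$ is carried by $\{W=M\}$,
$$d\big(e^{-\lambda t}f(X,M)\big)=e^{-\lambda t}\Big\{\big[\mathcal L^\pi h^\varepsilon+\lambda h^\varepsilon(M,M)\big]dt-h^\varepsilon_w(M,M)\,dM+\sigma\pi h^\varepsilon_w\,dB\Big\}.$$
Integrate, take expectations, discard $\mathcal L^\pi h^\varepsilon$, and let $\varepsilon\downarrow0$. Bounded convergence gives
$$\mathbf E\big[e^{-\lambda T}\big(h(W_T,M_T)-\varphi(M_T)\big)\big]\ge h(w,m_0)-\varphi(m_0)+\mathbf E[Q], \tag{2.9}$$
in which
$$Q=\int_0^Te^{-\lambda t}\big[\lambda\varphi(M_t)\,dt+y(M_t,\varphi(M_t))\,dM_t\big].$$

Let $I(m)=\int_{m_0}^my(u,\varphi(u))\,du$. Because $(\varphi+I)(M_t)$ is non-decreasing,
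$$e^{-\lambda T}(\varphi+I)(M_T)+\int_0^T\lambda e^{-\lambda t}(\varphi+I)(M_t)\,dt\ge\varphi(m_0).$$
Because $M$ is continuous, $dI(M_t)=y(M_t,\varphi(M_t))\,dM_t$. Integration by parts turns the last inequality into $e^{-\lambda T}\varphi(M_T)\ge\varphi(m_0)-Q$. Add its expectation to (2.9). ∎

## 3. Solving for $\psi$ when $m<c(m)/r$

In Section 3.1, we solve an equation for the diagonal values $\psi(m,m)$. In Section 3.2, we recover $\psi$ from them and construct an optimal strategy.

### 3.1. A Related Obstacle Problem

For $J'$ as above, consider Borel solutions $v:J'\to\mathbf R$ of
$$v(m)=\inf_{n\in J',\ n\ge m}\Big\{g(n)+\int_m^ny(u,v(u))\,du\Big\}. \tag{3.1}$$
This is Skorokhod's reflection formula for the equation $v'=-y(m,v)$, run backward in $m$ and kept below $g$. No derivative of $c$ or $a$ appears in it.

**Lemma 3.1.** *Let $v$ solve (3.1) on $J'$, and put $V(m)=v(m)+\int_{m_0}^my(u,v(u))\,du$.*

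*(i) The function $v$ is a left-continuous subsolution, and it is continuous if $g$ is. Every point of $\{v<g\}$ has a neighborhood in $J'$ on which $V$ is constant and $g-v$ is bounded away from zero.*

*(ii) Every subsolution $\varphi$ on $J'$ satisfies $\varphi\le v$.*

*Proof.* Put $\tilde g=g+V-v$, which is left-continuous and lower semicontinuous. Equation (3.1) says that $V(m)=\inf_{n\ge m}\tilde g(n)$. Thus $V$ is non-decreasing, left-continuous, and at most $\tilde g$, and it is continuous if $\tilde g$ is.

If $V(m)<\tilde g(m)$, then for some $\varepsilon>0$ we have $\tilde g\ge V(m)+\varepsilon$ on an interval around $m$. Points of this interval do not affect the infimum, so $V$ is constant there. This proves (i).

For (ii), suppose that $d=\varphi(m)-v(m)>0$. Let $n\ge m$ be a point of $J'$ such that $\varphi>v$ on $[m,n)$. Then $v<g$ on $[m,n)$, so $V$ is constant on $[m,n]$ by (i). Since $y$ is non-increasing in its second variable,
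$$\varphi(n)-v(n)\ge d+\int_m^n\big[y(u,v(u))-y(u,\varphi(u))\big]\,du\ge d.$$
In particular, $v(n)<g(n)$, so $v$ is continuous at $n$. A subsolution cannot jump downward, so $\varphi>v$ persists to the right of $n$.

It follows that $g-v\ge\varphi-v\ge d$ throughout $J'\cap[m,\infty)$. Hence $\inf_{n\ge m}\tilde g(n)\ge V(m)+d$, a contradiction. ∎

**Proposition 3.2.** *Equation (3.1) has a unique solution $v_b$ on $[m_0,b]$ for each $b\in J$, and a unique solution $v$ on $J$. They satisfy $s^\gamma\le v\le v_b\le g$ on $[m_0,b]$, and $v_b\downarrow v$ as $b\uparrow\bar m$.*

*Proof.* Uniqueness follows from Lemma 3.1(ii).

Fix $b\in J$. Consider the functions $I$ on $[m_0,b]$ with $I(m_0)=0$ and Lipschitz constant at most $\gamma/\inf_{[m_0,b]}L$. They form a compact convex subset of $C[m_0,b]$. For such $I$, put
$$\varphi_I(m)=\inf_{m\le n\le b}\{g(n)+I(n)\}-I(m).$$
The map $I\mapsto\int_{m_0}^{\,\cdot}y(u,\varphi_I(u))\,du$ sends this set into itself, and it is continuous by dominated convergence. Schauder's theorem gives a fixed point $I$, and $v_b=\varphi_I$ solves (3.1).

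Next, we show that $s^\gamma$ is a subsolution. For $m\le n$ in $J$, monotonicity of $a$ and $c$ gives
$$1-s(n)=\frac{n-a(n)}{c(n)/r-a(n)}\le\frac{n-a(m)}{c(n)/r-a(m)}\le1-s(m)+\frac{n-m}{L(m)}.$$
By convexity of $x\mapsto x^\gamma$,
$$s(n)^\gamma-s(m)^\gamma\ge-\frac{\gamma s(m)^{\gamma-1}}{L(m)}\,(n-m)=-y(m,s(m)^\gamma)\,(n-m).$$
The function $y(m,s(m)^\gamma)$ is locally bounded and has at most countably many discontinuities, so it is locally Riemann integrable. Summing over partitions and refining proves the claim.

By Lemma 3.1(ii), $v_b\ge s^\gamma$ and $v_b$ is non-increasing in $b$. Let $v$ be its limit. Dominated convergence gives "$\le$" in (3.1) on $J$.

For the reverse inequality, fix $m$. By lower semicontinuity, the infimum defining $v_b(m)$ is attained at some $n_b$. Along a sequence $b\uparrow\bar m$, the points $n_b$ converge in $[m,\bar m]$. If their limit $n$ is less than $\bar m$, then
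$$v(m)\ge g(n)+\int_m^ny(u,v(u))\,du,$$
as required.

Suppose instead that $n_b\to\bar m$. The function $V$ associated with $v_b$ is constant on $[m,n_b]$. Passing to the limit gives
$$v(m)=v(n)+\int_m^ny(u,v(u))\,du\qquad(m\le n<\bar m). \tag{3.2}$$
It therefore suffices to show that $\inf_{n\ge m}(g-v)(n)=0$.

Assume that this infimum is positive. The difference $G(s)-s^\gamma$ tends to zero at both ends of $(0,1)$, so $s(n)$ stays in a compact subset of $(0,1)$. By (2.2), $\bar m=\infty$. For some $C>0$, we then have
$$y(n,v(n))=\frac{Y(s(n),v(n))\,(1-s(n))}{n-a(n)}\ge\frac Cn\qquad(n\ge m).$$
The integral in (3.2) diverges as $n\to\infty$, which contradicts $0\le v\le1$. ∎

By uniqueness, $v(m)$ does not depend on the choice of $m_0\le m$. Thus $v$ is defined on the whole open set $U=\{m>0:c(m)>rm\}$.

### 3.2. The Minimum Probability of Ruin and an Optimal Strategy

For $m\in U$, define
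$$k(m)=K(s(m),v(m)),\qquad z(m)=\hat z(s(m),k(m)),$$
and let
$$\Gamma=\{m\in U:v(m)=g(m)\}.$$
By Lemma 3.1(i), $\Gamma$ is closed in $U$. Let $b^*$ be the least point of $\Gamma\cap J$, with $b^*=\bar m$ if there is none.

**Theorem 3.3.** *Let $c$ and $a$ satisfy the assumptions of Section 2.1, and let $a(m_0)<w\le m_0<c(m_0)/r$.*

*(i) The minimum probability of ruin is*
$$\psi(w,m_0)=F\big(S(w,m_0),k(m_0)\big). \tag{3.3}$$
*In particular, $\psi(m_0,m_0)=v(m_0)$.*

*(ii) There is an optimal strategy that is adapted to $B$ and keeps $M\le b^*$. It has the feedback form $\pi_t=\pi^*(W_t,M_t)$, with*
$$\pi^*(w,m)=\frac{\mu-r}{\sigma^2}\,p\,\Big(\frac{c(m)}r-w-k(m)L(m)\,e^{q\hat z(S(w,m),k(m))}\Big). \tag{3.4}$$

*(iii) No strategy that keeps $M\le b$ almost surely, for a constant $b<b^*$, is optimal. In particular, some optimal strategy freezes the maximum at $m_0$ if and only if $m_0\in\Gamma$.*

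*Proof.* Write $h(w,m)=F(S(w,m),k(m))$.

*Step 1: The lower bound.* Fix an admissible strategy and $b\in(m_0,\bar m)$, and let $T_b=\inf\{t:W_t\ge b\}$. Theorem 2.3, with $\varphi=v$ and $T=t\wedge\tau\wedge T_b$, gives
$$h(w,m_0)\le\mathbf E[e^{-\lambda\tau}]+e^{-\lambda t}+g(b)\,\mathbf E[e^{-\lambda T_b}].$$
Let $t\to\infty$ and $b\uparrow\bar m$. If $\bar m<\infty$, then $g(b)\to0$ by (2.2). If $\bar m=\infty$, then $T_b\to\infty$ by continuity of $W$. In both cases, $h(w,m_0)\le\psi(w,m_0)$.

*Step 2: A change of scale for the maximum.* Put
$$R(m)=-L(m)\,\Sigma_z(z(m),k(m)).$$
By (2.4), $0\le R(m)\le p\,(c(m)/r-m)$. Moreover, $R(m)=0$ exactly when $m\in\Gamma$. On $[m_0,b^*)$, Lemma 3.1(i) shows that $(s(m),v(m))$ stays locally in compact subsets of $\{s^\gamma\le v<G(s)\}$. Hence $1/R$ is locally bounded there. Define
$$H(m)=\int_{m_0}^m\frac{du}{R(u)}\qquad(m_0\le m\le b^*).$$

We claim that $H(b^*)=\infty$ if $b^*=\bar m$. For finite $\bar m$, this follows from (2.2). If $b^*=\bar m=\infty$, then $V$ is constant and $v$ is decreasing. Thus $s^\gamma\le v(m_0)<1$ on $J$, and
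$$R(m)\le pL(m)\le\frac{pm}{1-s(m)}\le Cm$$
for a constant $C$. This proves the claim.

Let $\chi$ be the inverse of $H$, extended by $\chi(n)=b^*$ for $n\ge H(b^*)$ if $H(b^*)<\infty$. In that case, $b^*\in\Gamma$ and $R(b^*)=0$. In all cases, $\chi:[0,\infty)\to J$ is continuous and non-decreasing, and the substitution $x=H(u)$ gives
$$\chi(n)=m_0+\int_0^nR(\chi(x))\,dx. \tag{3.5}$$

*Step 3: Construction of wealth.* Let $x_0=z(m_0)-\hat z(S(w,m_0),k(m_0))\ge0$, and define
$$Z_t=\nu t+\theta B_t,\qquad N_t=\sup_{u\le t}(Z_u-x_0)^+,\qquad X_t=x_0-Z_t+N_t,$$
$$M_t=\chi(N_t),\qquad \xi_t=z(M_t)-X_t,\qquad W_t=\frac{c(M_t)}r-L(M_t)\,\Sigma(\xi_t,k(M_t)).$$
Then $X\ge0$, and $N$ and $M$ increase only when $X=0$. By (3.5), $dM=R(M)\,dN$. Also, $W_0=w$, and $W\le M\le b^*$, with $W=M$ when $X=0$. Hence $M_t=m_0\vee\sup_{u\le t}W_u$.

Write $W=M-f(X,M)$, in which
$$f(x,m)=L(m)\big[\Sigma(z(m)-x,k(m))-s(m)\big].$$
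Since $f(0,m)=0$, Lemma 2.2 applies after localization. With $\Sigma$ and its derivatives evaluated at $(\xi_t,k(M_t))$, it gives
$$df(X,M)=R(M)\,dN+L(M)\big[\Sigma_z\,dZ+\delta\Sigma_{zz}\,dt\big].$$
The first term equals $dM$. By (2.4), therefore,
$$dW=-L(M)\big[(r\Sigma+2\delta\Sigma_z)\,dt+\theta\Sigma_z\,dB\big].$$
This is (2.1) with $\pi_t=-\frac{\mu-r}{\sigma^2}L(M_t)\Sigma_z$. The paths of $\pi$ are locally bounded, so the strategy, stopped at ruin, is admissible.

Because $\xi_t\le z(M_t)\le\zeta(k(M_t))$, we have $\xi_t=\hat z(S(W_t,M_t),k(M_t))$. The last identity in (2.4) now shows that $\pi_t=\pi^*(W_t,M_t)$.

*Step 4: Optimality.* We have $h(W,M)=\Phi(\xi,k(M))=v(M)+\tilde f(X,M)$, in which
$$\tilde f(x,m)=\Phi(z(m)-x,k(m))-v(m).$$
Again $\tilde f(0,m)=0$, and (2.3) gives $\tilde f_x(0,m)=y(m,v(m))R(m)$. Lemma 2.2 and (2.4) yield
$$d\tilde f(X,M)=y(M,v(M))\,dM+\lambda\Phi\,dt+\theta\Phi_z\,dB.$$
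By Lemma 3.1(i), $V$ is constant on $[m_0,b^*]\cap J$, so $dv(M)=-y(M,v(M))\,dM$. Thus $e^{-\lambda t}h(W_t,M_t)$ is a local martingale.

Up to ruin, $h$ lies in $[0,1]$. At ruin, $W_\tau=a(M_\tau)$ by continuity, so $h=1$. It follows that $h(w,m_0)=\mathbf E[e^{-\lambda\tau}]$. With Step 1, this proves (i) and (ii).

*Step 5: Smaller bounds are not optimal.* Let $m_0\le b<b^*$, and suppose that a strategy keeps $M\le b$. Apply Theorem 2.3 with $\varphi=v_b$ and $T=t\wedge\tau$, and let $t\to\infty$. The probability of ruin under this strategy is at least
$$F\big(S(w,m_0),K(s(m_0),v_b(m_0))\big).$$
By Lemma 2.1(ii), it suffices to prove that $v_b(m_0)>v(m_0)$.

Otherwise, by left-continuity, there is a largest $n\in[m_0,b]$ such that $v_b=v$ on $[m_0,n]$. We have $n<b$, because $v_b(b)=g(b)>v(b)$. Also, $v_b(n)=v(n)<g(n)$. By Lemma 3.1(i), both functions solve $v'=-y(m,v)$ in integral form near $n$ and stay a positive distance below $g$. In that region, $y$ is Lipschitz in $v$, uniformly in $m$. Gronwall's inequality extends the equality $v_b=v$ beyond $n$, a contradiction. ∎

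**Remark 3.1.** With $k=0$, formulas (3.3) and (3.4) reduce to those of Young (2004). The single number $k(m)\in[0,\kappa(s(m))]$ captures the effect of all future increases in consumption and in the ruin level. It takes its largest possible value exactly when freezing is optimal.

## 4. When Freezing Maximum Wealth is Optimal

In this section, $c$ and $a$ are $C^1$. Section 4.1 compares the exact criterion $m\in\Gamma$ with (1.1). Section 4.2 treats power consumption, and Section 4.3 compares the solution with the one for constant consumption.

### 4.1. The Local Condition

On $U$, define
$$\eta(m)=(1-s(m))\frac{c'(m)}r+s(m)\,a'(m)\ge0,\qquad \Delta(m)=q\,\eta(m)+\kappa(s(m))-1.$$
Then $s'=-(1-\eta)/L$, and (2.7) gives
$$g'(m)+y(m,g(m))=\frac{y(m,g(m))}{q-1+\kappa(s(m))}\,\Delta(m). \tag{4.1}$$

If $a\equiv0$, then $\eta=mc'/c$ is the elasticity of consumption. Remark 2.2 and the identity $r\gamma(q-1)=q\lambda$ give
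$$-\frac{\lambda}{\Psi_w(0,m)}=\frac{q-1+\kappa(s(m))}{q}\,c(m).$$
Thus (1.1) is exactly the condition $\Delta(m)\ge0$.

On $U\setminus\Gamma$, the functions $v$, $k$, and $z$ are $C^1$, and $v'=-D/L$. Differentiate $v=F(s,k)$ and $s=\Sigma(z,k)$, and use (2.6), to obtain
$$k'=-\frac{\eta\,(q-1+k)}{L\,(1-k)\,\Sigma_k},\qquad z'=\frac{q\eta-1+k}{L\,(1-k)\,\Sigma_z}. \tag{4.2}$$

**Proposition 4.1.**

*(i) If $m\in\Gamma$, then $\Delta(m)\ge0$.*

*(ii) If $\Delta\ge0$ on $[m_0,b)$, and either $b\in\Gamma\cap J$ or $b=\bar m$, then $[m_0,b)\subset\Gamma$.*

*(iii) Suppose that $(0,\bar m)\subset U$, and that $s(m)\to1$ and $\eta(m)\to\eta_0\in(0,\infty)$ as $m\downarrow0$. Then $\Gamma$ meets $(0,\bar m)$.*

*Proof.* If $m\in\Gamma$, then (3.1) gives $g(m)\le g(n)+\int_m^ny(u,v(u))\,du$ for $n$ slightly larger than $m$. Divide by $n-m$ and let $n\downarrow m$. Continuity of $v$ and (4.1) give (i).

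For (ii), let $\varphi$ equal $g$ on $[m_0,b)$ and $v$ on $[b,\bar m)$. By (4.1), $\varphi$ is a subsolution. Lemma 3.1(ii) gives $g\le v$ on $[m_0,b)$.

For (iii), suppose that $\Gamma$ misses $(0,\bar m)$. By (4.2), $k$ is monotone, so it has a limit $k_0\in[0,1]$ as $m\downarrow0$. By Lemma 2.1(ii), $0<z(m)\le\zeta(\kappa(s(m)))\to0$. Hence $D(x,k(m))$ tends to $D_0=\gamma(q-1)/(q-1+k_0)$, uniformly for $0\le x\le z(m)$. Since $1-v(m)=\int_{s(m)}^1F_s(u,k(m))\,du$, we obtain
$$\frac{1-s(m)}{1-v(m)}\longrightarrow\frac1{D_0}.$$
On the other hand, $s'/v'=(1-\eta)/D$. L'Hôpital's rule gives the limit $(1-\eta_0)/D_0$, which contradicts $\eta_0>0$. ∎

**Corollary 4.2.** *If $a\equiv0$ and $c$ is convex, then freezing at $m\in U$ is optimal if and only if (1.1) holds.*

*Proof.* By Proposition 4.1(i) and (ii), it suffices to show that $\Delta(m_0)\ge0$ implies $\Delta(n)\ge0$ for all $n\in J$. This is immediate if $\eta(n)\ge1$.

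If $\eta(n)<1$, then $\eta<1$ on $[m_0,n]$, because $mc'(m)-c(m)$ is non-decreasing. Hence $s(n)\le s(m_0)$. The condition $\Delta\ge0$ can be written as
$$\frac{q\,c'}{r}\ge\frac{1-\kappa(s)}{1-s}.$$
The left side is non-decreasing in $m$. The right side is non-decreasing in $s$, because $\kappa$ is convex with $\kappa(1-)=1$. Therefore the inequality passes from $m_0$ to $n$. ∎

**Example 4.1.** Let $c$ be constant, and let $a(m)=\alpha m$ with $0<\alpha<1$. This is the drawdown problem of Angoshtari et al. (2016b). On $U=(0,c/r)$, the function $s$ decreases from $1$ to $0$, and $\eta=\alpha s$. Thus $\Delta$ decreases strictly from $q\alpha$ to $-1$.

The three parts of Proposition 4.1 give $\Gamma=(0,m^*]$ for some $0<m^*<c/r$. By Theorem 3.3, freezing is optimal if $m_0\le m^*$, while $b^*=c/r$ if $m^*<m_0<c/r$. This establishes their threshold structure for all parameter values.

The next result shows that a steep rise in consumption does not justify freezing if the total rise nearby is small.

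**Proposition 4.3.** *Let $a\equiv0$, and fix constants $0<m_1<m_2<m_3<c_0/r$. There is an $\varepsilon>0$ such that $\Gamma\cap[m_1,m_2]=\emptyset$ for every consumption rule with $|c-c_0|\le\varepsilon$ on $[m_1,m_3]$.*

*Proof.* Otherwise, there are rules $c_j\to c_0$, uniformly on $[m_1,m_3]$, and points $n_j\in\Gamma_j\cap[m_1,m_2]$ that converge to some $n$. A subscript $j$ refers to the rule $c_j$, and a subscript $0$ to the constant rule $c_0$.

The functions $y_j$ have a common bound $C$ on $[m_1,m_3]\times\mathbf R$. Since $v_j$ is a subsolution, $v_j(u)\ge g_j(n_j)-C(u-n_j)$ for $u\in[n_j,m_3]$. Insert this bound in (3.1) at $n_j$, use the monotonicity of $y_j$, and let $j\to\infty$. For $n<b\le m_3$, we obtain
$$g_0(n)\le g_0(b)+\int_n^by_0\big(u,\,g_0(n)-C(u-n)\big)\,du.$$
Divide by $b-n$ and let $b\downarrow n$. By (4.1), $\Delta_0(n)\ge0$. However, $\Delta_0=\kappa(s_0)-1<0$, a contradiction. ∎

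**Remark 4.1.** A smooth, strictly increasing rule in Proposition 4.3 can have $c(m_1)=c_0$ and arbitrarily large $c'(m_1)$. It then satisfies (1.1) at $m_1$, although freezing there is not optimal. Thus Theorem 4.2 of Bayraktar and Young (2008) needs a further hypothesis, such as the one in Proposition 4.1(ii) or Corollary 4.2. Their proof checks $\Psi_m(m,m)\ge0$ at the initial maximum, whereas verification requires it at every maximum that a competing strategy can reach.

One can also choose $c$ in Proposition 4.3 so that (1.1) fails at $m_1$ and holds somewhere in $(m_1,m_2)$. Starting from $m_1$, the level proposed in their Theorem 4.8 is then below $m_2<b^*$. By Theorem 3.3(iii), it is not optimal to stop the maximum at that level.

### 4.2. Power Consumption

Let $a\equiv0$ and $c(m)=\rho m^\eta$, with constants $\rho>0$ and $0<\eta<1$. (Corollary 4.2 covers $\eta\ge1$.) Then $\eta(m)\equiv\eta$ and
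$$U=(0,\bar m),\qquad \bar m=(\rho/r)^{1/(1-\eta)},\qquad s(m)=1-(m/\bar m)^{1-\eta}.$$
Define
$$\Lambda=\frac\eta\delta\Big(\frac{\lambda}{1-\eta}-r\Big),\qquad \hat k=1-q\eta.$$
The equation for $-p$ and $q$ gives
$$1-\Lambda=\frac{(1-q\eta)(1+p\eta)}{1-\eta}=\frac{\hat k\,(p+q-p\hat k)}{q-1+\hat k}. \tag{4.3}$$

Here $\Delta=\kappa(s)-\hat k$. If $\Lambda\ge1$, then $\hat k\le0$, and (1.1) holds throughout $U$. If $\Lambda<1$, then $0<\hat k<1$, and (1.1) holds exactly for $m\le\hat m$, in which
$$\hat m=\bar m\,\big(1-\ell(\hat k)\big)^{1/(1-\eta)}.$$

**Theorem 4.4.** *Let $a\equiv0$ and $c(m)=\rho m^\eta$ with $0<\eta<1$.*

*(i) If $\Lambda\ge1$, then $\Gamma=(0,\bar m)$.*

*(ii) If $3/4\le\Lambda<1$, then $\Gamma=(0,\hat m]$.*

*(iii) If $\Lambda<3/4$, then $\Gamma=(0,m^*]$ for some $0<m^*<\hat m$.*

*Thus (1.1) characterizes the optimality of freezing throughout $U$ if and only if $\Lambda\ge3/4$.*

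*Proof.* Part (i) follows from Proposition 4.1(ii). Assume now that $\Lambda<1$. The three parts of Proposition 4.1 give $\Gamma=(0,m^*]$ with $0<m^*\le\hat m$. Put $k^*=\kappa(s(m^*))$. Then $k^*\ge\hat k$, with equality exactly when $m^*=\hat m$. We decide whether equality holds by a phase-plane argument modeled on the classical one for the minimal speed of Fisher–KPP fronts.

By (4.2) and continuity of $v$, the function $k$ decreases from $k^*$ to $0$ on $(m^*,\bar m)$, with $k'<0$. On this interval, define $x$ by $z(m)=\zeta(x)$, and regard $x$ as a function of $k\in(0,k^*)$. Then
$$k<x<1,\qquad x(0+)=0,\qquad x(k^*-)=k^*.$$
The first limit follows from (2.8) and $s(\bar m-)=0$, and the second from continuity of $z$ at $m^*$.

At $z=\zeta(x)$, we have
$$\Sigma_z=-p\,e^{-pz}\,\frac{x-k}{x},\qquad \Sigma_k=p\,e^{-pz}\,\frac{1-x}{qx},\qquad \zeta'(x)=-\frac1{x(p+q-px)}.$$
Dividing the equations in (4.2) therefore gives
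$$\frac{dx}{dk}=A(k,x)\,\frac{\hat k-k}{x-k},\qquad A(k,x)=\frac{x(1-x)(p+q-px)}{(1-\hat k)(q-1+k)}. \tag{4.4}$$
By (4.3), $A(\hat k,\hat k)=1-\Lambda$.

*Suppose that $\Lambda\ge3/4$.* Since $p+q-p\hat k\ge q$, (4.3) implies $\hat k\le(q-1)/(4q-1)$. For $\hat k/2\le x\le\hat k$,
$$
\begin{aligned}
x\,\frac{d}{dx}\ln A(2x-\hat k,x)
&=1-\frac{x}{1-x}-\frac{px}{p+q-px}-\frac{2x}{q-1+2x-\hat k}\\
&\ge1-\frac{2x}{1-x}-\frac{2x}{q-1}\\
&\ge1-\frac{2(q-1)}{3q}-\frac{2}{4q-1}\ \ge\ \frac13.
\end{aligned}
$$
Hence $A<A(\hat k,\hat k)\le1/4$ on the segment $x=(k+\hat k)/2$, $0\le k<\hat k$.

The solution starts below this segment. At a first point of contact, its slope would be at least $1/2$, but (4.4) gives the slope $2A<1/2$. Therefore $x(k)<(k+\hat k)/2$ for all $k<\hat k$. If $k^*>\hat k$, continuity would give $x(\hat k)\le\hat k$, contrary to $x>k$. Thus $k^*=\hat k$, which proves (ii).

*Suppose that $\Lambda<3/4$,* and assume for contradiction that $k^*=\hat k$. By (4.4), $x$ increases strictly to $\hat k$, so
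$$\omega(k)=\frac{\hat k-x(k)}{\hat k-k}\in(0,1).$$
There is an $\varepsilon>0$ such that $A(k,x(k))\ge1/4+\varepsilon$ for $k$ close to $\hat k$. For such $k$,
$$(\hat k-k)\,\omega'(k)=-\frac{A-\omega(1-\omega)}{1-\omega}\le-\varepsilon.$$
Integration gives $\omega(k)\to-\infty$ as $k\uparrow\hat k$, a contradiction. This proves (iii). ∎

In case (iii), an agent whose maximum lies in $(m^*,\hat m]$ satisfies (1.1), yet $b^*=\bar m$. Every bound on her wealth below the safe level $\bar m$ is strictly suboptimal.

**Example 4.2.** Let $r=0.02$, $\mu=0.06$, $\sigma=0.20$, and $\lambda=0.04$. Then $\Lambda=\eta(1+\eta)/(1-\eta)$. Freezing is optimal throughout $U$ if $\eta\ge\sqrt2-1\approx0.414$. Condition (1.1) gives the wrong advice on an interval of maxima exactly when $0<\eta<(\sqrt{97}-7)/8\approx0.356$.

### 4.3. Properties of $\psi$ and $\pi^*$

Bayraktar and Young (2008) compare the frozen solution with the one for constant consumption in their Propositions 4.4, 4.6, and 4.7 and Corollary 4.5. They anticipate that the comparisons of ruin probabilities remain true when the maximum is allowed to grow. All four comparisons do.

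**Proposition 4.5.** *Let $a\equiv0$, let $c$ be strictly increasing and $C^1$, and let $m<c(m)/r$. Then both*
$$\psi(w,m)-\Big(1-\frac{rw}{c(m)}\Big)^\gamma\qquad\text{and}\qquad\frac{\mu-r}{\sigma^2}\,\frac{c(m)/r-w}{\gamma-1}-\pi^*(w,m)$$
*are positive and strictly increasing in $w\in(0,m]$.*

*Proof.* On $\Gamma$, we have $k=\kappa(s)>0$. Off $\Gamma$, (4.2) shows that $k$ is locally strictly decreasing, because $c'>0$ on a dense set. Since $k\ge0$, it follows that $k>0$ there also.

The first difference vanishes at $w=0$. Its derivative is $[F_s(S,0)-F_s(S,k(m))]/L(m)$, which is positive by Lemma 2.1(ii). By (3.4) and $p=1/(\gamma-1)$, the second difference is a positive multiple of $e^{q\hat z(S(w,m),k(m))}$, which is strictly increasing in $w$. ∎
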